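# The Critical Communication Speed for Multi-agent Networked Control on a String

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the Linear Quadratic Regulator (LQR) cost per agent of a long string of coupled agents can stay bounded if messages travel more slowly than physical influence. We attach to the plant a list of fronts, each with a speed and a gain. The critical speed is the largest speed at which the running product of the gains, taken from the fastest front down, is at least one. Above this speed, a linear controller keeps the cost per agent bounded, for any fixed processing latency. Below it, the cost per agent of every policy, including nonlinear and learning policies, diverges with the length of the string. The divergence is exponential when the product exceeds one. The lower bound holds at every latency for scalar agents and for generic couplings, and beyond an explicit latency for all plants. A refined criterion covers smaller latencies, apart from equality cases. We also show that identical agents may need different linear controllers.

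## 1 Introduction

In a networked multi-agent system, influence travels over two graphs. Disturbances spread along physical links, and information about them spreads along communication links. Wang, Lin, Jafarkhani and Zhang [1] single out the case in which these graphs differ. They propose that each agent track the global state through its neighbors. They report near-centralized performance on four agents that are all physically coupled but communicate over a path.

Their motivation is large-scale control, which raises a question that comes before any algorithm. *When can a network whose physical links outrun its communication links stay within a constant factor of the centralized cost as it grows?*

For a fixed connected network there is no obstruction to stability, since every agent eventually hears everything. The difficulty is the dependence on size. The main tools of distributed control require information to travel at least as fast as the dynamics. Otherwise the design problem is in general nonconvex, and agents can signal through the plant itself.

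We answer the question for strings of identical agents with vector states and finite-range coupling. Let $A(z)$ be the symbol of the coupling. As $z\to+\infty$, its eigenvalues have moduli asymptotic to $g_kz^{v_k}$. We list them from the largest down and call $v_k$ and $g_k$ the speed and gain of the $k$-th *front*. The critical speed is

$$c^*=\max\{v_k>0:\ g_1g_2\cdots g_k\ge 1\},\tag{1}$$

where the maximum also runs over the mirror image of the string, and $c^*=0$ if the set is empty.

The contributions are as follows.

- For communication speed $c>c^*$ and any fixed latency, we construct a linear controller with bounded cost per agent. In particular, if the outermost coupling matrices are invertible with spectral radius below one, then *every positive speed suffices*, however large the other couplings are.
- For $c<c^*$, we prove that the cost per agent of every policy diverges, under a latency condition that is vacuous for scalar agents and for generic couplings. The product in (1) is thus an exact exchange rate: the decay of a fast front can pay for the growth of a slower one.
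- We treat smaller latencies through a refined criterion. We also extend the positive result to unknown dynamics in the disturbance-free setting of [1], and show that translation-invariant linear control can fail above $c^*$.

## 2 Related Work

**Distributed LQR Control.** Bamieh, Paganini and Dahleh [2] showed that spatially invariant plants admit spatially invariant optimal controllers when communication is unconstrained. The work closest to ours is that of Bamieh and Voulgaris [3], who proved that the design problem is convex when the controller propagates information at least as fast as the plant. Related conditions underlie results for general graphs [4, 5] and recent communication co-design [8] based on system level synthesis [7]. Outside this regime, nonlinear policies can outperform linear ones [6]. We know of no earlier characterization of size-independent performance in that regime. The learning results [1, 18, 19] give guarantees for particular algorithms and do not determine the communication speed that a plant requires.

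**Stabilizability and String Stability.** Fixed modes [9] and signaling by time-varying feedback [10] describe decentralized stabilizability of a fixed finite plant. String instability results such as [11] concern growth with size, for particular classes of linear vehicle controllers. Our construction is related in spirit to the use of periodic control in time [13] and of mistuning in space [12] to escape the limits of invariant controllers.

**Entropy Bounds.** Comparing an entropy with a Jacobian is the method of data-rate theorems [14] and of information-theoretic Bode inequalities [15]. Mahler measure appears as the entropy of lattice systems in [16], and oblique space-time directions are studied in [17]. The step added here is to order space-time so that every admissible controller is causal while the plant need not be.

## 3 Problem Formulation

### 3.1 Notation

We write $[L]=\{1,\dots,L\}$ and $|\cdot|$ for the Euclidean norm. Constants $C$ may change from line to line and never depend on $L$. The monomial $\lambda^tz^j$ acts on space-time signals by delaying them $t$ steps and shifting them $j$ sites to the right.

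Let $\mathbb K=\mathbb R((\lambda))$ be the field of formal Laurent series. Its algebraic closure $\overline{\mathbb K}$ is the field of complex Puiseux series. The order $\operatorname{ord}f$ is the lowest exponent in $f$, with $\operatorname{ord}0=\infty$. The order of a matrix is the least order of its entries. We use two standard facts: automorphisms of $\overline{\mathbb K}$ over $\mathbb K$ preserve order, and the roots of a monic polynomial depend continuously on its coefficients in the topology defined by order.

Let $\mathcal S\subset\mathbb K$ be the ring of rational functions with no pole in $0<|\lambda|\le1$. For a matrix over $\mathcal S$, let $\|\cdot\|_1$ be the sum of the moduli of all coefficients of all entries. This norm is finite and submultiplicative.

### 3.2 Multi-Agent LTI System Model

Agent $i\in[L]$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$ and dynamics

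$$x_i(t+1)=\sum_{j=-r}^{r}A_jx_{i-j}(t)+Bu_i(t)+w_i(t).\tag{2}$$

States with $i\notin[L]$ or $t\le0$ are zero. The disturbances $w_i(t)$ are independent standard Gaussian vectors. Let $\mathbf A$ and $\mathbf B$ be the global system matrices, and put $A(z)=\sum_jA_jz^j$. The *mirror image* of the plant replaces $A_j$ by $A_{-j}$.

**Assumption 1 (Local Reachability).** There is an integer $h$ such that, for every $L$,

$$\sum_{j=0}^{h-1}\mathbf A^j\mathbf B\mathbf N_j=I$$

for some matrices $\mathbf N_j$ whose bandwidths and entries are bounded independently of $L$.

This is a size-independent form of controllability, close to localizability in [7]. It holds if $B$ has full row rank. It also holds if $(A_0,B)$ is controllable and each $A_j$ with $j\ne0$ has its range in that of $B$. Under Assumption 1, a centralized controller can cancel each disturbance in $h$ steps using nearby inputs, so the centralized cost per agent is bounded.

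### 3.3 Distributed LQR Control with Finite Communication Speed

Fix a communication speed $c>0$ and an integer latency $\tau\ge0$. Define the cone

$$\mathcal C=\{(t,j)\in\mathbb Z^2:\ t\ge\tau+1,\ |j|\le c(t-\tau)\}.$$

Write $\bar u_i(t)=u_i(t-1)$ for the input that enters $x_i(t)$. A policy is *admissible* if each $\bar u_i(t)$ is a Borel function of

$$\{x_{i-j}(t-t'):\ (t',j)\in\mathcal C\}\tag{3}$$

and of a shared random seed independent of the disturbances. It may depend on the model, on $L$, on $i$ and on $t$.

For $\tau=0$ and integer $c$, this allows $c$ rounds of unlimited messages along the path in each time step. The algorithm of [1] uses two exchanges per step, so on a path it is admissible for $c=2$ and $\tau=0$.

Given $P,R\succ0$, the optimal cost per agent is

$$J_L=\inf_{\text{admissible}}\ \limsup_{T\to\infty}\frac1{LT}\sum_{t=1}^T\sum_{i=1}^L\mathbb E\big[x_i(t)^\top Px_i(t)+u_i(t)^\top Ru_i(t)\big].$$

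The goal is to decide whether $\sup_LJ_L<\infty$.

## 4 Distributed Control with Front Equalization

We first describe the fronts of the plant and identify those that feedback cannot alter. We then present the controller.

### 4.1 Fronts

Put

$$E(\lambda,z)=I-\lambda A(z),\qquad p=\det E,\qquad G=E^{-1}B.$$

The eigenvalues $\mu_k(z)$ of $A(z)$ have Puiseux expansions at infinity. Hence $|\mu_k(z)|\sim g_kz^{v_k}$ as $z\to+\infty$, with $g_k>0$ and rational $v_k\le r$. An identically zero eigenvalue has $v_k=-\infty$. Sort by decreasing $v_k$, and within ties by decreasing $g_k$. Set

$$\Pi_k=g_1\cdots g_k,\qquad \Pi_0=1,\qquad v_0=\infty,\qquad v_{n+1}=-\infty.$$

We also need a description that applies after feedback has been added. For $v>0$, give the monomial $\lambda^tz^j$ the weight $vt-j$. Let $\operatorname{ord}_vf$ be the least weight in a Laurent polynomial $f$, and let the *initial form* $f_v$ be the sum of the terms of that weight. Extend $\operatorname{ord}_v$ to quotients by subtraction and to matrices by taking the minimum over entries.

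Consider any $p\in\mathbb R[\lambda,z^{\pm1}]$ with $p(0,z)=1$, so that $\operatorname{ord}_vp\le0$. Let $\mathcal M(v)$ be the Mahler measure of $p_v$, that is, the geometric mean of $|p_v|$ on $|\lambda|=|z|=1$. The speed $v$ is *stable* for $p$ if either

- $\operatorname{ord}_vp<0$ and $\mathcal M(v)<1$, or
- $\operatorname{ord}_vp=0$ and $p_v$ has no zero with $|\lambda|,|z|\le1$.

Otherwise $v$ is *unstable*. Lemma 1 below shows that the unstable speeds of the plant are the positive points of the intervals $[v_{k+1},v_k]$ with $k\ge1$ and $\Pi_k\ge1$.

### 4.2 Rigid and Soft Speeds

For $v\ge c$, define

$$\Delta(v)=\operatorname{ord}_vG+\inf_{(t,j)\in\mathcal C}(vt-j).\tag{4}$$

This measures how far one trip around the feedback loop falls behind an observer moving at speed $v$. We call $v$ *rigid* if $\Delta(v)>0$ and *soft* if $\Delta(v)<0$. The first term in (4) is piecewise linear and the second is concave, so $\Delta$ is continuous on $(c,\infty)$. By the definition of $\mathcal C$,

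$$\Delta(v)\ge\operatorname{ord}_vG+v\tau+(v-c).\tag{5}$$

These notions refer to motion to the right. Applying them to the mirror image gives those for the other direction.

### 4.3 Controller Design

We factor the plant into a right-moving and a left-moving cascade. In each cascade, widely spaced *stations* filter the passing wave.

Regard signals as power series in $\lambda$. With $\mathbf E=I-\lambda\mathbf A$ and $e=\lambda w$, equation (2) reads $\mathbf Ex=\mathbf B\bar u+e$. Assumption 1 gives

$$\mathbf B\mathbf N=I+\mathbf E\mathbf M,\qquad \mathbf N=\sum_{j<h}\lambda^{-j}\mathbf N_j,\qquad \mathbf M=\sum_{0\le l<j<h}\lambda^{l-j}\mathbf A^l\mathbf B\mathbf N_j.\tag{6}$$

Let $K_0(\lambda,z)$ be a preliminary feedback with finitely many monomials, all in $\mathcal C$. Let $\mathbf K_0$ be its matrix on the string, and put $\mathbf E'=\mathbf E-\mathbf B\mathbf K_0$. Let $\bar r\ge1$ bound the range of $\mathbf E'$.

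Split the string into consecutive cells of $\bar r$ agents, allowing the first cell to be shorter. Then $\mathbf E'$ is block tridiagonal and equals $I$ at $\lambda=0$. Block elimination gives

$$\mathbf E'=(I-\boldsymbol\Phi)\,\boldsymbol\Gamma\,(I-\boldsymbol\Psi).\tag{7}$$

Here $\boldsymbol\Gamma=\operatorname{diag}(\Gamma_s)$, the matrix $\boldsymbol\Phi$ has $\Phi_s$ in block $(s+1,s)$, and $\boldsymbol\Psi$ has $\Psi_s$ in block $(s,s+1)$. Starting from $\Gamma_1=\mathbf E'_{11}$,

$$\Phi_s=-\mathbf E'_{s+1,s}\Gamma_s^{-1},\qquad\Psi_s=-\Gamma_s^{-1}\mathbf E'_{s,s+1},\qquad\Gamma_{s+1}=\mathbf E'_{s+1,s+1}-\Phi_s\Gamma_s\Psi_s.$$

For $s\ge2$, the map $\Gamma_s\mapsto\Gamma_{s+1}$ does not depend on $s$ or $L$. On matrices equal to $I$ at $\lambda=0$, it raises the order of a difference by at least two. Hence $(\Gamma_s,\Phi_s,\Psi_s)$ converges to a limit $(\Gamma,\Phi,\Psi)$ independent of $L$. For any integer $D\ge1$, it agrees with that limit modulo $\lambda^D$ when $s\ge s_0:=D+2$.

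**Algorithm 1: Front Equalization**

*Input:* the model, $c$, $\tau$, and a large integer $D$.

1. Choose $K_0$ by Lemma 3 and compute (7).
2. Replace each $\Gamma_s$ by a matrix that is invertible over $\mathcal S$ and congruent to it modulo $\lambda^D$ (Lemma 4(a)). Use one matrix for all $s\ge s_0$. Call the result $\hat{\boldsymbol\Gamma}$.
3. Apply Lemma 4(b) to $\Phi$ with $\theta=\bar r/c$, obtaining $q,\hat\Phi,Q,H$. Truncate $\Phi_s$ modulo $\lambda^D$ for $s<s_0$, and replace it by $\hat\Phi$ for $s\ge s_0$. At each station $s=s_0+q,s_0+2q,\dots$, add $Q$ to block $(s,s-1)$ and $H$ to block $(s,s-q)$. Call the result $\hat{\boldsymbol\Phi}$.
4. Build $\hat{\boldsymbol\Psi}$ from $\Psi$ in the same way, with its own spacing $q'$ and station terms in blocks $(s,s+1)$ and $(s,s+q')$, where these exist.
5. Put $\mathbf F=(I-\hat{\boldsymbol\Phi})\hat{\boldsymbol\Gamma}(I-\hat{\boldsymbol\Psi})$ and $\mathbf Y=\mathbf E'-\mathbf F$. Apply

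$$\bar u=\mathbf K_0x+(\mathbf N-\mathbf K_0\mathbf M)\nu,\qquad \nu=\mathbf Y(x-\mathbf M\nu).\tag{8}$$

The term $H$ uses a message from the previous station to cancel the fronts that communication can overtake. The term $Q$ is a local filter that mixes the remaining fronts.

## 5 Scalability Analysis

We begin by relating stable speeds to front gains. Consider a finite list of Puiseux series $\phi_i$ with orders $\sigma_i>0$ and leading coefficients $\gamma_i$. A nonempty index set $I$ is *initial* if $\sigma_i\le\sigma_j$ whenever $i\in I$ and $j\notin I$. The list is *$\theta$-damped* if $\prod_{i\in I}|\gamma_i|<1$ for every initial set $I$ whose orders are all at most $\theta$.

**Lemma 1 (Fronts and Stable Speeds).**

*(a) For $p=\det E$, we have $\mathcal M(v)=\max\{\Pi_k:v_{k+1}\le v\le v_k\}$. A speed $v>0$ is unstable if and only if $v\in[v_{k+1},v_k]$ for some $k\ge1$ with $\Pi_k\ge1$.*

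*(b) Every $p\in\mathbb R[\lambda,z^{\pm1}]$ with $p(0,z)=1$ factors over $\overline{\mathbb K}$ as*

$$p=p_0(\lambda)\prod_i(1-z\phi_i)\prod_j(1-z^{-1}\psi_j),\tag{9}$$

*with $p_0(0)=1$ and all $\phi_i,\psi_j$ of positive order. If every $v\ge c$ is stable for $p$, then the list $(\phi_i)$ is $(1/c)$-damped.*

*Proof Sketch.* Factor $p$ in each variable and take initial forms. The full proof is in Appendix A.

The next lemma is the obstruction. It applies to every admissible policy.

**Lemma 2 (Entropy Inequality).** *Let $v>c$ be rational and rigid, with $v_{k+1}\le v\le v_k$. There is $C\ge1$ with the following property. For every $L$, every $\epsilon\in[0,1]$ and every admissible policy with*

$$V:=\limsup_{T\to\infty}\frac1{LT}\sum_{t\le T}\sum_{i\le L}\mathbb E|x_i(t)|^2<\infty,$$

*we have*

$$\ln\Pi_k+k\ln(1+\epsilon)\le C\epsilon^2V+C\,\frac{\ln(2+LV)}{L}.\tag{10}$$

*Proof Sketch.* In time order, the entropy of the state field equals that of the disturbances. In the order given by $vt-i$, the controller is still causal, but the plant contributes the Jacobian $\mathcal M(v)$ per point. The two computations must be compatible up to boundary terms. The full proof is in Appendix B.

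The remaining two lemmas justify Algorithm 1.

**Lemma 3 (Removal of Soft Instabilities).** *Suppose that, in both directions, every unstable speed $v\ge c$ is soft. Then there is $K_0$ with finite support in $\mathcal C$ such that, in both directions, every $v\ge c$ is stable for $\det(E-BK_0)$.*

*Proof Sketch.* At a soft speed, a small generic feedback creates a new initial form with small coefficients. The full proof is in Appendix C.

**Lemma 4 (Equalization).**

*(a) Every invertible matrix over $\mathbb K$ can be approximated to any order by a matrix invertible over $\mathcal S$.*

*(b) Let $\Phi$ be a square matrix over $\mathbb K$ of positive order whose eigenvalues are $\theta$-damped. For every $D\ge1$, there are an integer $q\ge2$ and matrices $\hat\Phi,Q,H$ over $\mathcal S$ such that*

$$\operatorname{ord}(\hat\Phi-\Phi)\ge D,\qquad\operatorname{ord}Q\ge D,\qquad\operatorname{ord}H\ge D+q\theta,$$

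*and $\Theta=(\hat\Phi+Q)\hat\Phi^{q-1}+H$ satisfies $\sum_j\|\Theta^j\|_1<\infty$.*

*Proof Sketch.* Consider the characteristic polynomial of the fast part of $\hat\Phi^q$. Pole placement can remove all but a bounded number of leading terms from each of its coefficients. Damping makes the remaining terms exponentially small in $q$. The full proof is in Appendix D.

We can now state the main result.

**Theorem 1 (Size-Independent Cost).** *Let Assumption 1 hold, and fix $c>0$ and $\tau\ge0$.*

*(a) Suppose that, in some direction, a speed $v>c$ is unstable and rigid. Then there is $\kappa>0$ such that $J_L\ge\kappa L/\ln L$ for all large $L$. If also $\mathcal M(v)>1$, then $J_L\ge e^{\kappa L}$ for all large $L$.*

*(b) Suppose that, in both directions, every unstable speed $v\ge c$ is soft. This holds in particular if there is no such speed. Then $\sup_LJ_L<\infty$. For large $D$, Algorithm 1 gives an admissible linear time-invariant controller whose $\ell^2$ and $\ell^\infty$ gains from $e$ to $(x,\bar u)$ are bounded independently of $L$.*

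*Proof.* (a) By Lemma 1(a), $v\in[v_{k+1},v_k]$ for some $k\ge1$ with $\Pi_k\ge1$. We can take $\Pi_k>1$ if $\mathcal M(v)>1$. The finite endpoints of this interval are rational and $\Delta$ is continuous, so we may assume $v$ is rational.

Every policy has $V\ge n\ge1$, and its cost is at least a positive constant times $V$. If $V<\infty$, taking $\epsilon=1/(4CV)$ in (10) gives

$$V\ln(2+LV)\ge L/(16C^2).$$

This proves the first bound. If $\Pi_k>1$, taking $\epsilon=0$ proves the second.

(b) *The algorithm is well defined.* Let $p'=\det(E-BK_0)$, factored as in (9). The symbol of the infinite string, grouped into cells, is $(I-Z\Phi)\Gamma(I-Z^{-1}\Psi)$, where $Z$ shifts by one cell. A discrete Fourier transform within the cell shows that its determinant at $Z=z^{\bar r}$ is

$$\prod_{\omega^{\bar r}=1}p'(\lambda,\omega z)=p_0^{\bar r}\prod_i(1-Z\phi_i^{\bar r})\prod_j(1-Z^{-1}\psi_j^{\bar r}).$$

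Comparing the roots of negative order, the nonzero eigenvalues of $\Phi$ are the $\phi_i^{\bar r}$. By Lemmas 3 and 1(b), they are $(\bar r/c)$-damped. The same argument applies to $\Psi$.

*The controller is admissible.* For a block matrix over $\mathbb K$ indexed by agents, define its depth by

$$\operatorname{dp}\mathbf X=\min_{i,i'}\big(\operatorname{ord}\mathbf X_{ii'}-|i-i'|/c\big).$$

The triangle inequality gives $\operatorname{dp}(\mathbf X\mathbf X')\ge\operatorname{dp}\mathbf X+\operatorname{dp}\mathbf X'$. A feedback from $x$ to $\bar u$ of depth at least $\tau+1$ is admissible.

Every factor in (7) has depth at least $-2\bar r/c$. Steps 2–4 change each factor by a matrix of depth at least $D-2\bar r/c$. For $H$, this uses $\operatorname{ord}H\ge D+q\bar r/c$. Hence $\operatorname{dp}\mathbf Y\ge D-6\bar r/c$.

Controller (8) equals

$$\mathbf K_0+(\mathbf N-\mathbf K_0\mathbf M)(I+\mathbf Y\mathbf M)^{-1}\mathbf Y.$$

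The depths of $\mathbf N$, $\mathbf M$ and $\mathbf K_0$ are bounded below independently of $D$ and $L$. For large $D$ we have $\operatorname{dp}(\mathbf Y\mathbf M)\ge1$, so the inverse is a Neumann series of nonnegative depth. Enlarging $D$, the second summand has depth at least $\tau+1$. The first is admissible by construction. Fix such a $D$.

*The closed loop is bounded.* Call a family of matrices over $\mathcal S$ *uniformly bounded* if the row and column sums of the $\|\cdot\|_1$ norms of its entries are bounded in $L$. Sums and products preserve this property.

The first cell has at most $\bar r$ possible sizes, so the blocks in Steps 2–4 can be taken from a finite list independent of $L$. Thus $\mathbf F$, $\mathbf Y$ and $\hat{\boldsymbol\Gamma}^{-1}$ are uniformly bounded.

The inverse of $I-\hat{\boldsymbol\Phi}$ is computed by forward substitution, and the map from one station to the next is $\Theta$. Each nonzero block $(s',s)$ of this inverse therefore either belongs to a fixed finite list or has the form $X'\Theta^jX$. Here $X,X'$ belong to a fixed finite list, and $j$ differs from $(s'-s)/q$ by a bounded amount. By Lemma 4(b), the inverse is uniformly bounded. The same holds for $I-\hat{\boldsymbol\Psi}$, so $\mathbf F^{-1}$ is uniformly bounded.

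Finally, (6) gives $\mathbf B(\mathbf N-\mathbf K_0\mathbf M)=I+\mathbf E'\mathbf M$. So $\xi=x-\mathbf M\nu$ satisfies $\mathbf E'\xi=\nu+e=\mathbf Y\xi+e$, and

$$\xi=\mathbf F^{-1}e,\qquad\nu=\mathbf Y\xi,\qquad x=\xi+\mathbf M\nu.$$

The maps from $e$ to $x$ and $\bar u$ are uniformly bounded. Their row sums bound the $\ell^\infty$ gain and the standard deviation of every coordinate. The Schur test bounds the $\ell^2$ gain. ∎

**Corollary 1 (Critical Speed).** *Let Assumption 1 hold, and let $c^*$ be given by (1).*

*(a) If $c>c^*$, then $\sup_LJ_L<\infty$ for every $\tau$.*

*(b) If $0<c<c^*$, then $J_L\to\infty$ for every $\tau\ge\tau_0:=-(\operatorname{ord}_{c^*}G)/c^*$, computed in a direction attaining (1). The growth is at least exponential if $\Pi_k>1$ for a front of speed $c^*$ in that direction.*

*(c) The condition on $\tau$ in (b) is vacuous if $A(z)$ is diagonal, which includes scalar agents, or if $A_r$ and $A_{-r}$ are invertible. In the latter case, $c^*=0$ when both have spectral radius below one, and $c^*=r$ otherwise.*

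*Proof.* By Lemma 1(a), no speed above $c^*$ is unstable, and $c^*$ itself is unstable if it is positive. By (5), it is rigid when $c<c^*$ and $\tau\ge\tau_0$. Theorem 1 gives (a) and (b).

If $A(z)$ is diagonal, every diagonal entry of $E$ has constant term one, so $\operatorname{ord}_vE^{-1}\ge0$. If $A_r$ is invertible, all right-moving fronts have speed $r$, and their gains are the moduli of the eigenvalues of $A_r$. Moreover, $\operatorname{ord}_rE\ge0$ and $\operatorname{ord}_rp=0$, so $\operatorname{ord}_rE^{-1}\ge0$. The other direction is the same. In each case $\tau_0\le0$. ∎

The lower bounds hold even when the model is known, so they apply to learning algorithms. In the disturbance-free setting of [1], the positive result needs neither the model nor an initial stabilizing controller.

**Corollary 2 (Unknown Dynamics).** *Let $w=0$ and $L\ge2r+1$, and allow any initial state $X(0)$. Suppose the agents know $n,m,r,h,c,\tau,L$ and their positions, but not $(A_j,B)$. For every $\eta>0$, one policy using only the information (3) has expected infinite-horizon total cost at most $C(|X(0)|^2+\eta^2L)$ on every plant covered by Theorem 1(b). The constant depends on the plant but not on $L$.*

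*Proof.* Fix in advance a controller from Theorem 1(b) for each such plant. Start by applying independent $\mathcal N(0,\eta^2I)$ inputs.

For $r<i\le L-r$, consider the regressors $(x_{i-r}(t),\dots,x_{i+r}(t),u_i(t))$ at times $h+1,2(h+1),\dots$. By Assumption 1, each has a nondegenerate Gaussian law given the history up to the previous one. Almost surely the first $(2r+1)n+m$ of them are linearly independent, and (2) then determines the model exactly.

Each agent receives the data of the nearest such $i$ by a time $T_0$ independent of $L$. The expected cost up to $T_0$ and $\mathbb E|X(T_0)|^2$ are at most $C(|X(0)|^2+\eta^2L)$. All agents then start the agreed controller. The state $X(T_0)$ acts as an impulse in $e$, so the $\ell^2$ gain bound finishes the proof. ∎

## 6 Examples

The following examples are derived from the results above and involve no simulation.

### 6.1 Impact of the Couplings

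For scalar agents with $B\ne0$, $A_{\pm r}\ne0$ and $0<c<r$, the cost is bounded if and only if $|A_r|<1$ and $|A_{-r}|<1$. The inner couplings and the latency affect only the constant.

Next take two decoupled lanes, $A(z)=\operatorname{diag}(bz^3,az^2)$ and $B=I$, with $0<b<1<a$. The unstable lane alone has critical speed 2. With both lanes,

$$c^*=0\quad\text{if }ab<1,\qquad c^*=2\quad\text{if }ab\ge1.$$

The fast stable lane can replace communication, but only up to the product $ab=1$. No nonlinear code and no size-independent increase in signal power improves this limit.

### 6.2 Impact of Actuation and Latency

Let $A(z)=\begin{pmatrix}0&1\\az^3&0\end{pmatrix}$ with $a>1$. Then $p=1-a\lambda^2z^3$ and $c^*=3/2$, which is half the coupling range.

For $B=(0,1)^\top$ we get $\tau_0=0$, so the threshold holds at every latency. For $B=I$ we get $\tau_0=1$. In that case, an agent with zero latency can cancel the local coupling and make the closed loop nilpotent. Thus the latency condition in Corollary 1(b) cannot be dropped for all plants.

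### 6.3 Impact of Symmetry

Consider the scalar plant $A(z)=3z^3+\frac12z^4$, $B=1$, with $c=2$ and $\tau=0$. Here $c^*=0$, so Algorithm 1 succeeds.

A translation-invariant linear controller with finite memory has the form $X\bar u=Yx$, where $X-1$ and $Y$ have finite support in $\mathcal C$. It internally stabilizes the infinite string exactly when $XE-Y\ne0$ for $|\lambda|\le1=|z|$.

**Proposition 1.** *No such controller internally stabilizes this plant.*

*Proof.* Substitute $z=1/\zeta$ and $\lambda=\mu\zeta^2$. Then $X-1$ and $Y$ become polynomials in $(\mu,\zeta)$ divisible by $\mu$. Hence, for some polynomial $y$,

$$f:=\zeta^2(XE-Y)=\zeta^2-\mu\big(\tfrac12+3\zeta+\zeta^2y(\zeta)\big)+O(\mu^2).$$

Stability would give $f\ne0$ for $|\mu|\le1=|\zeta|$. By the argument principle, $f(\mu,\cdot)$ would have exactly two zeros in the unit disc. Their sum $S(\mu)$ is holomorphic with $|S|<2$, so $|S'(0)|\le2$. However,

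$$S'(0)=-\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{\partial_\mu f(0,\zeta)}{f(0,\zeta)}\,d\zeta=3,$$

a contradiction. ∎

## 7 Conclusions and Future Work

On a string, whether distributed control can stay within a constant factor of centralized control is governed by the cumulative gains of the fronts that outrun communication. Wherever Theorem 1 applies, linear controllers achieve bounded cost per agent if any policy does.

Theorem 1 leaves open two equality cases: an unstable speed equal to $c$, and an unstable speed with $\Delta(v)=0$. We have not estimated the constant in Theorem 1(b), which may be large. Other open problems are learning under persistent disturbances, strings of nonidentical agents, and lattices of dimension two or more.

## References

[1] H. Wang, S. Lin, H. Jafarkhani, J. Zhang. Distributed Q-learning with state tracking for multi-agent networked control. arXiv:2012.12383, 2020.

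[2] B. Bamieh, F. Paganini, M. Dahleh. Distributed control of spatially invariant systems. *IEEE Trans. Automat. Control* 47, 2002.

[3] B. Bamieh, P. Voulgaris. A convex characterization of distributed control problems in spatially invariant systems with communication constraints. *Systems Control Lett.* 54, 2005.

[4] M. Rotkowitz, R. Cogill, S. Lall. Convexity of optimal control over networks with delays and arbitrary topology. *Int. J. Systems, Control and Communications* 2, 2010.

[5] A. Lamperski, L. Lessard. Optimal decentralized state-feedback control with sparsity and delays. *Automatica* 58, 2015.

[6] H. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control* 6, 1968.

[7] Y.-S. Wang, N. Matni, J. Doyle. A system-level approach to controller synthesis. *IEEE Trans. Automat. Control* 64, 2019.

[8] J. Noh, S. Han. Communication architecture co-design for distributed control via system level synthesis. arXiv:2609.15341, 2026.

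[9] S.-H. Wang, E. Davison. On the stabilization of decentralized control systems. *IEEE Trans. Automat. Control* 18, 1973.

[10] B. Anderson, J. Moore. Time-varying feedback laws for decentralized control. *IEEE Trans. Automat. Control* 26, 1981.

[11] R. Middleton, J. Braslavsky. String instability in classes of linear time invariant formation control with limited communication range. *IEEE Trans. Automat. Control* 55, 2010.

[12] P. Barooah, P. Mehta, J. Hespanha. Mistuning-based control design to improve closed-loop stability margin of vehicular platoons. *IEEE Trans. Automat. Control* 54, 2009.

[13] P. Khargonekar, K. Poolla, A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Trans. Automat. Control* 30, 1985.

[14] G. Nair, R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* 43, 2004.

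[15] N. Martins, M. Dahleh. Feedback control in the presence of noisy channels: "Bode-like" fundamental limitations of performance. *IEEE Trans. Automat. Control* 53, 2008.

[16] D. Lind, K. Schmidt, T. Ward. Mahler measure and entropy for commuting automorphisms of compact groups. *Invent. Math.* 101, 1990.

[17] M. Boyle, D. Lind. Expansive subdynamics. *Trans. Amer. Math. Soc.* 349, 1997.

[18] J. Yu, D. Ho, A. Wierman. Online adversarial stabilization of unknown networked systems. *Proc. ACM Meas. Anal. Comput. Syst.* 7, 2023.

[19] L. Ye, M. Chi, R. Liao, V. Gupta. Learning decentralized linear quadratic regulators with $\sqrt T$ regret. arXiv:2210.08886, 2022.

[20] N. Wiener, P. Masani. The prediction theory of multivariate stochastic processes, I. *Acta Math.* 98, 1957.

# Appendix

## A Proof of Lemma 1

If $v=a/b$ in lowest terms, then $p_v$ is a monomial times a polynomial in $\lambda^bz^a$. If $v$ is irrational, $p_v$ is a single term. In both cases, $\mathcal M(v)$ equals the Mahler measure of $p_v(\lambda,1)$ and also that of $p_v(1,z)$.

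When $\operatorname{ord}_vp=0$, the monomial factor is one. Then $v$ is stable exactly when either of these one-variable polynomials has no zero in the closed unit disc. We also use that initial forms are multiplicative, including for factors with Puiseux coefficients.

(a) Write $p=\prod_k(1-\lambda\mu_k(z))$. Let $\hat g_k$ be the leading coefficient of $\mu_k$, so that $|\hat g_k|=g_k$. Then

$$p_v(\lambda,1)=\prod_{v_k>v}(-\hat g_k\lambda)\prod_{v_k=v}(1-\hat g_k\lambda).$$

Jensen's formula gives

$$\mathcal M(v)=\prod_{v_k>v}g_k\prod_{v_k=v}\max(1,g_k).$$

By the ordering of ties, this is the stated maximum.

If $v<v_1$, then $\operatorname{ord}_vp<0$ and only indices $k\ge1$ enter the maximum, which proves the criterion. If $v\ge v_1$, then $\operatorname{ord}_vp=0$, and $v$ is unstable exactly when $v=v_1$ and $g_1\ge1$. This again agrees with the criterion, since $g_1$ is the largest gain at speed $v_1$.

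(b) Since $p\equiv1$ modulo $\lambda$, it has no root $z\in\overline{\mathbb K}$ of order zero. Separating the roots of negative and positive order gives (9), up to a power of $z$. Reduction modulo terms of positive order shows that this power is absent and that $p_0(0)=1$. Hence

$$p_v(1,z)=\prod_{\sigma_i<1/v}(-\gamma_iz)\prod_{\sigma_i=1/v}(1-\gamma_iz).$$

Let $I$ be initial with largest order $\sigma\le1/c$, and take $v=1/\sigma$. If $\operatorname{ord}_vp<0$, then $\prod_{i\in I}|\gamma_i|\le\mathcal M(v)<1$. Otherwise all orders in $I$ equal $\sigma$, and stability gives $|\gamma_i|<1$ for each $i\in I$. ∎

## B Proof of Lemma 2

Write $v=a/b$ in lowest terms. Give the point $(i,t)$ the *level* $at-bi$. Let $\alpha=\lambda^bz^a$, and let $\beta$ be a monomial of weight $1/b$. These two monomials and their inverses generate all Laurent monomials. The operator $\alpha$ reads from the same level, and $\beta$ reads from one level below.

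**Step 1: Row reduction.** We construct a matrix $U$ over $\mathbb R[\alpha^{\pm1},\beta^{\pm1}]$ whose determinant is a monomial with coefficient one, such that

$$UE=W_0(\alpha)+\beta W_1(\alpha,\beta),\qquad\det W_0\ne0,\tag{11}$$

where $W_1$ has no negative powers of $\beta$.

First multiply $E$ by a power of $\beta$ that clears its negative powers. Suppose the coefficient of $\beta^0$ is singular. Since $\mathbb R[\alpha^{\pm1}]$ is Euclidean, row operations over this ring with determinant one make a row of that coefficient zero. Divide the corresponding row of the full matrix by $\beta$. This lowers the order in $\beta$ of the determinant by one. That order is finite and nonnegative, so the process ends with (11).

Now replace $\lambda$ by $(1+\epsilon)\lambda$ in $E$ and $U$, and multiply $U$ by a scalar to restore the normalization of its determinant. Call the results $E^\epsilon$ and $U^\epsilon$, with $W_0^\epsilon,W_1^\epsilon$ as in (11). The supports do not change. Both $U^\epsilon$ and its inverse are Laurent polynomials with coefficients bounded uniformly in $\epsilon\in[0,1]$.

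Taking determinants in (11) shows that $\det W_0^\epsilon$ is a monomial times the initial form of $\det E^\epsilon$. The substitution multiplies every front gain by $1+\epsilon$. By Lemma 1(a), the Mahler measure $\mathcal M_\epsilon$ of $\det W_0^\epsilon$ satisfies

$$\mathcal M_\epsilon\ge(1+\epsilon)^k\Pi_k,\qquad|\ln\mathcal M_\epsilon|\le C.\tag{12}$$

**Step 2: A field that is causal in the level.** Let $\Omega=[L]\times[T]$ and $V_T=(LT)^{-1}\sum_\Omega\mathbb E|x|^2$. On $\Omega$, define

$$e^\epsilon=E^\epsilon x-B\bar u=e-\epsilon\lambda A(z)x.$$

Each disturbance is independent of earlier states, so

$$\sum_\Omega\mathbb E|e^\epsilon|^2\le nLT+C\epsilon^2LTV_T.\tag{13}$$

Obtain $\Omega'$ from $\Omega$ by removing a boundary margin of fixed width, so that $U^\epsilon$, $W_0^\epsilon$ and $\beta W_1^\epsilon$ read only from $\Omega$ when evaluated on $\Omega'$. Then $|\Omega\setminus\Omega'|\le C(L+T)$. On $\Omega'$, put

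$$y=U^\epsilon e^\epsilon=W_0^\epsilon x+\beta W_1^\epsilon x-U^\epsilon B\bar u.$$

Since $U^\epsilon B=(U^\epsilon E^\epsilon)(E^\epsilon)^{-1}B$, we have $\operatorname{ord}_v(U^\epsilon B)\ge\operatorname{ord}_vG$. By (3) and rigidity, the last term at any point depends only on the seed and on states at strictly lower levels.

Let $x^l$ collect the states at level $l$ in $\Omega$. Let $y^l$ collect the values of $y$ at level $l$ in $\Omega'$, and let $m_l$ be the number of the latter points. We have shown that

$$y^l=\mathsf T_lx^l+\text{a function of }x^{<l}\text{ and the seed},\tag{14}$$

where $\mathsf T_l$ consists of $m_l$ consecutive complete block rows of convolution by $W_0^\epsilon$. Consecutive points on a level differ by $(a,b)$, with $a,b\ge1$. So $x^l$ has at most $C$ more coordinates than $y^l$.

**Step 3: Entropy level by level.** Let $\mathsf h$ denote differential entropy conditional on the seed. The chain rule in time order gives

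$$\mathsf h(x_\Omega)=\tfrac12nLT\ln(2\pi\mathrm e).\tag{15}$$

The same chain rule bounds the entropy of any subcollection of states from below, and second moments bound it from above. So all conditional entropies of states below are finite.

We use the following theorem of Wiener and Masani [20]. For a stationary vector process with spectral density $f$ and integrable $\ln\det f$, the one-step prediction error covariance from the infinite past has determinant $\exp\big(\frac1{2\pi}\int_0^{2\pi}\ln\det f\big)$.

The matrix $\mathsf T_l\mathsf T_l^\top$ is the covariance of $m_l$ consecutive samples of a process with spectral density $W_0^\epsilon(W_0^\epsilon)^*$. Its determinant is the product of the determinants of the finite-past prediction error covariances, each of which dominates the infinite-past one. Therefore

$$\det(\mathsf T_l\mathsf T_l^\top)\ge\mathcal M_\epsilon^{2m_l}.$$

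Complete $\mathsf T_l$ to a square matrix by orthonormal rows $\mathsf R_l$ spanning its kernel. There are at most $C$ such rows, and the resulting determinant has modulus at least $\mathcal M_\epsilon^{m_l}$. By (14), $y^{<l}$ is a function of $x^{<l}$ and the seed. Hence

$$\begin{aligned}\mathsf h(x^l\mid x^{<l})+m_l\ln\mathcal M_\epsilon&\le\mathsf h(y^l\mid x^{<l})+\mathsf h(\mathsf R_lx^l)\\&\le\mathsf h(y^l\mid y^{<l})+C\ln(2+\mathbb E|x^l|^2).\end{aligned}$$

At most $aT+bL$ levels meet $\Omega$. Summing over them and using concavity of the logarithm,

$$\mathsf h(x_\Omega)+LT\ln\mathcal M_\epsilon\le\mathsf h(y)+C(L+T)\ln(2+LV_T).\tag{16}$$

**Step 4: The entropy of $y$.** Write $y=\mathsf Ue^\epsilon_\Omega$ and $\Sigma=\mathsf U\mathsf U^\top$. The rows of $\mathsf U$ are rows of the square matrix $\mathsf U_\circ$ by which $U^\epsilon$ acts on the discrete torus $\mathbb Z_L\times\mathbb Z_T$. Fourier diagonalization gives $|\det\mathsf U_\circ|=1$ and $\|\mathsf U_\circ^{-1}\|_2\le C$.

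By Jacobi's complementary minor identity, $\det\Sigma$ equals the principal minor of $(\mathsf U_\circ\mathsf U_\circ^\top)^{-1}$ indexed by $\Omega\setminus\Omega'$. Thus $\ln\det\Sigma\le C(L+T)$.

Also $y^\top\Sigma^{-1}y\le|e^\epsilon_\Omega|^2$, because $\mathsf U^\top\Sigma^{-1}\mathsf U$ is an orthogonal projection. Bounding the entropy by the cross-entropy against $\mathcal N(0,\Sigma)$ and using (13),

$$\mathsf h(y)\le\tfrac12nLT\ln(2\pi\mathrm e)+C\epsilon^2LTV_T+C(L+T).\tag{17}$$

Combine (15)–(17), divide by $LT$, and let $T\to\infty$. Together with (12), this gives (10). ∎

## C Proof of Lemma 3

If there is no unstable speed $v\ge c$, take $K_0=0$. Otherwise, at each such speed, softness gives $(t,j)\in\mathcal C$ and an entry $G_{ab}$ with

$$\operatorname{ord}_v(\lambda^tz^jG_{ab})<0.$$

This inequality is open in $v$, and the unstable speeds $v\ge c$ form a compact set by Lemma 1(a). So finitely many pairs $(t,j)$ suffice for both directions.

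Let $K_0$ be supported on these pairs, and let $\kappa$ be the vector of its coefficients. The coefficients of $p^\kappa=\det(E-BK_0)$ are polynomials in $\kappa$. Choose $\kappa$ outside the zero sets of those that are not identically zero. Such $\kappa$ can be arbitrarily small, and they all give the same support. This support contains that of $p$. It also contains that of each $\lambda^tz^jpG_{ab}$, since up to sign these are partial derivatives of $p^\kappa$ at $\kappa=0$.

Fix a direction and a speed $v\ge c$. There are two cases.

- If $\operatorname{ord}_vp^\kappa<\operatorname{ord}_vp$, then this order is negative and every coefficient of $(p^\kappa)_v$ tends to zero with $\kappa$. So $v$ is stable for small $\kappa$. By construction, every speed that was unstable for $p$ falls in this case.
- Otherwise the two orders agree, $v$ is stable for $p$, and $(p^\kappa)_v\to p_v$ as $\kappa\to0$. Mahler measure is continuous on one-variable polynomials of bounded degree, and having no zero on a compact set is an open condition. So $v$ remains stable for small $\kappa$.

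As $v$ varies, only finitely many subsets of the support carry an initial form. One small $\kappa$ therefore works for all speeds in both directions. ∎

## D Proof of Lemma 4

(a) An invertible matrix over a field is a product of elementary shears and invertible diagonal matrices. To approximate a shear, truncate its off-diagonal entry.

A nonzero diagonal entry has the form $\gamma\lambda^j\exp g(\lambda)$ with $g\in\lambda\mathbb R[[\lambda]]$. Replace $g$ by a long truncation $\tilde g$. The entire function $\exp\tilde g$ has no zeros, so its sufficiently long Taylor polynomials have none in the closed unit disc. This gives units of $\mathcal S$ that approximate the entry to any order. Multiplying the approximations proves (a).

(b) **Step 1: Distinct eigenvalues.** Let $d$ be the size of $\Phi$. Truncate $\Phi$ at a large order $D_1\ge D$ and add $\eta\lambda^{D_1}\operatorname{diag}(1,\dots,d)$. The discriminant of the characteristic polynomial is a nonzero polynomial in $\eta$. So for some real $\eta$, the resulting polynomial matrix $\hat\Phi$ has distinct eigenvalues $\phi_i$.

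By continuity of roots, for large $D_1$ the eigenvalues of order at most $\theta$ keep their leading terms, and the others keep orders above $\theta$. The list is thus still $\theta$-damped. Number it so that

$$\sigma_1\le\dots\le\sigma_f\le\theta<\sigma_{f+1}\le\cdots.$$

Automorphisms preserve order. So the sum $\mathcal V$ of the first $f$ eigenspaces and the sum $\mathcal V'$ of the others are defined over $\mathbb K$. Let $P'$ be the projection onto $\mathcal V'$ along $\mathcal V$. For all large $q$,

$$\operatorname{ord}(\hat\Phi^qP')\ge D+q\theta.\tag{18}$$

If $f=0$, take $Q=0$ and $H=-\hat\Phi^q$. From now on let $f\ge1$.

Let $q$ be a large prime and put $d_i=\phi_i^q$. For distinct $i,j\le f$,

$$\operatorname{ord}(d_i-d_j)\le q\min(\sigma_i,\sigma_j)+C,\tag{19}$$

with $C$ independent of $q$. This is immediate if $\sigma_i\ne\sigma_j$. Otherwise write $\phi_i/\phi_j=\omega(1+\delta)$, with $\omega$ constant and $\operatorname{ord}\delta>0$. If $\omega\ne1$, then $\omega^q\ne1$ for all large primes. If $\omega=1$, then $\delta\ne0$ and $\operatorname{ord}((1+\delta)^q-1)=\operatorname{ord}\delta$. This proves (19).

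**Step 2: A nearby polynomial with small coefficients.** Write

$$\chi(X)=\prod_{i\le f}(X-d_i)=X^f+\sum_{l=1}^fa_lX^{f-l},\qquad a_l=(-1)^l\sum_{I\subset[f],\,|I|=l}\ \prod_{i\in I}\phi_i^q.$$

Each $a_l$ lies in $\mathbb R[[\lambda]]$. Put $\Sigma_l=\sigma_1+\dots+\sigma_l$, and fix a number $D'$ independent of $q$, to be chosen below. Let $\tilde a_l$ keep the terms of $a_l$ with exponent below $q\Sigma_l+D'$. Let $\tilde\chi$ be the monic polynomial with these coefficients.

For large $q$, only initial sets $I$ contribute to $\tilde a_l$, since any other set has $\sum_{i\in I}\sigma_i>\Sigma_l$. An initial set contributes a truncation of

$$\pm\gamma_I^q\,\lambda^{q\Sigma_l}(1+\delta_I)^q,\qquad|\gamma_I|<1,\quad\operatorname{ord}\delta_I>0.$$

The factor $(1+\delta_I)^q$ has a bounded number of terms of exponent below $D'$. By the binomial theorem, their coefficients grow polynomially in $q$. Hence $\|\tilde a_l\|_1\to0$.

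The companion matrix $Z$ of $\tilde\chi$ therefore tends to a nilpotent shift in $\|\cdot\|_1$. For large $q$,

$$\|Z^f\|_1<1.\tag{20}$$

**Step 3: Pole placement.** Fix a cyclic vector $b$ over $\mathbb K$ for $\hat\Phi$ on $\mathcal V$. Write $b=\sum_{i\le f}b_i$ as a sum of nonzero eigenvectors. Let $b_i^*$ be the dual row vectors, extended by zero on $\mathcal V'$. Put

$$\kappa_i=-\frac{\tilde\chi(d_i)}{d_i\,\chi'(d_i)},\qquad Q^\circ=b\sum_{i\le f}\kappa_i\phi_ib_i^*.$$

Automorphisms over $\mathbb K$ permute the summands, so $Q^\circ$ has entries in $\mathbb K$. Since $\chi(d_i)=0$,

$$\operatorname{ord}\tilde\chi(d_i)\ge D'+q\min_{1\le l\le f}\big(\Sigma_l+(f-l)\sigma_i\big)=D'+q\sum_{j\le f}\min(\sigma_i,\sigma_j).$$

By (19),

$$\operatorname{ord}\big(d_i\chi'(d_i)\big)\le q\sum_{j\le f}\min(\sigma_i,\sigma_j)+C.$$

Thus $\operatorname{ord}Q^\circ\ge D'-C$, with $C$ independent of $q$ and $D'$. Choose $D'=D+C$, and then fix a prime $q$ large enough for (18)–(20).

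Consider

$$\Theta^\circ=(\hat\Phi+Q^\circ)\hat\Phi^{q-1}-\hat\Phi^qP'.$$

It vanishes on $\mathcal V'$. On $\mathcal V$, it equals $\hat\Phi^q+b\sum_i\kappa_id_ib_i^*$, whose characteristic polynomial is

$$\chi(X)\Big(1-\sum_{i\le f}\frac{\kappa_id_i}{X-d_i}\Big).$$

This monic polynomial agrees with $\tilde\chi$ at the $f$ distinct points $d_i$, so it equals $\tilde\chi$.

The vector $b$ is cyclic for $\hat\Phi^q$ on $\mathcal V$, because the $d_i$ are distinct. It remains cyclic after adding an operator with range in the span of $b$. Hence $\Theta^\circ=S^\circ(Z\oplus0)(S^\circ)^{-1}$ for some invertible $S^\circ$ over $\mathbb K$.

**Step 4: Stable realization.** By (a), choose $S$ invertible over $\mathcal S$ and so close to $S^\circ$ that $\Theta=S(Z\oplus0)S^{-1}$ satisfies $\operatorname{ord}(\Theta-\Theta^\circ)\ge D+q\theta$. By (20), $\sum_j\|\Theta^j\|_1<\infty$.

Let $Q$ be a polynomial truncation of $Q^\circ$ with $\operatorname{ord}(Q-Q^\circ)\ge D+q\theta$, so that $\operatorname{ord}Q\ge D$. Define $H=\Theta-(\hat\Phi+Q)\hat\Phi^{q-1}$, a matrix over $\mathcal S$. Then

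$$H=(\Theta-\Theta^\circ)+(Q^\circ-Q)\hat\Phi^{q-1}-\hat\Phi^qP',$$

and each term has order at least $D+q\theta$. ∎
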